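# Finite-lag optimality of robust smoothing under incremental model perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax smoothing when every transition of a linear Gaussian model may be perturbed within a Kullback–Leibler tolerance $c$. We show that the minimax fixed-interval smoother can be exactly a fixed-lag smoother: beyond a critical lag, no estimator gains anything from further observations. We give a necessary and sufficient condition for this to happen uniformly in the prior and under small variations of the tolerance. The condition is deterministic and does not involve $c$. When it holds, the critical lag equals, up to an additive constant, the number of steps in which the nominal Kalman error dynamics contract to $\sqrt c$. The condition holds for every time-reversible stationary state process. Stability is necessary for it, but not sufficient.

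## 1. Introduction

A fixed-lag smoother estimates the state $x_s$ from the observations up to time $s+L-1$. It is usually regarded as an online approximation of the fixed-interval smoother, which uses the whole record. For a known model the loss decays geometrically in $L$, but in general it never vanishes. The lag is therefore set, as a rule of thumb, to a few time constants of the Kalman filter [2, 3].

Levy and Nikoukhah [5] describe model uncertainty by assigning a Kullback–Leibler (KL) tolerance to each transition. Yi and Zorzi [1] derive a fixed-lag smoother in this framework and use it, with a large lag, in place of a fixed-interval smoother for parameter estimation. In both works nature is myopic, that is, it maximizes only the current error. This leaves open how large the lag must be, and what a finite lag loses in the worst case.

In this paper we answer these questions when nature may use all its tolerances against the estimate of $x_s$. Let $F$ be the closed-loop matrix of the nominal steady-state Kalman predictor, and let

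$$\ell(c):=\min\{j\ge0:\ \|F^j\|\le\sqrt c\}. \tag{1}$$

For every observable model, a lag shorter than $\ell(c)-O(1)$ is strictly suboptimal (Theorem 1). A lag $\ell(c)+O(1)$ loses nothing at all, uniformly in the data of the problem, if and only if a deterministic minimum-peak problem has finitely supported solutions (Theorem 2). The mechanism is as follows. The trace which the smoothing error leaves in later observations decays like $F^j$. Once it has size $\sqrt c$, nature can try to cancel it with the budget received at each step. The condition decides whether this can be kept up forever.

The phenomenon is due to the incremental form of the uncertainty. For a single KL ball about the joint law, the minimax fixed-interval smoother is the nominal one [4]. The same is true for the Wasserstein ball of [6, Lemma 3.3]. Linear–Gaussian saddle points are known for several dynamic ambiguity sets [6, 7, 8], and per-step KL constraints are treated for state-feedback control in [9]. Our Lemma 1 follows the usual moment argument and is only a preliminary.

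The closest result we know is that of Mirkin and Meinsma [10], who characterize when the continuous-time $H_\infty$ smoothing performance saturates at a finite lag. That result concerns the value of an energy gain. Here the minimax estimator is unique, and it is the estimator itself that stops depending on the data. In regression with bounded bias, minimax weights that vanish on distant observations go back to Sacks and Ylvisaker [11]. We also borrow two ideas: bounding a risk through a perturbation that the data cannot reveal comes from optimal recovery [12], and our condition is akin to finite determination of output admissible sets [13].

The paper is organized as follows. Section 2 formulates the problem, and Section 3 solves it for a given lag. Section 4 shows how to prolong a least favorable model. Section 5 contains the main theorems. Section 6 decides the condition for several classes of models, including the two examples of [1]. Section 7 concludes.

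## 2. Problem Formulation

The nominal model is that of [1]:

$$x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t. \tag{2}$$

Here $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and $v_t\in\mathbb R^{n+m}$ is white noise with standard Gaussian density $\phi$, independent of $x_0\sim\mathcal N(0,V_0)$, where $V_0>0$. A nonzero initial mean can be subtracted. We assume

$$Q:=BB^\top>0,\qquad R:=DD^\top>0,\qquad BD^\top=0,$$

so that $\Gamma:=[B^\top\ D^\top]^\top$ is invertible. Throughout, $(A,C)$ is observable.

Let $Y_t=(y_0,\dots,y_t)$ and $\mathcal F_t=\sigma(x_0,v_0,\dots,v_{t-1})$. An *actual model* keeps (2) and the law of $x_0$, and draws $v_t$ from an arbitrary conditional density $\tilde\phi_t(\cdot|\mathcal F_t)$. The divergence between the actual and nominal transitions to $(x_{t+1},y_t)$ is

$$\mathcal D_t=\int\tilde\phi_t(v|\mathcal F_t)\ln\frac{\tilde\phi_t(v|\mathcal F_t)}{\phi(v)}\,dv .$$

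Given positive tolerances $\mathbf c=(c_t)$, the ambiguity set is

$$\mathcal B=\{\text{models with }\mathbb E[\mathcal D_t\,|\,Y_{t-1}]\le c_t\text{ a.s. for all }t\},$$

where expectations refer to the actual model. This is the constraint of [1, 5], with two differences in the models admitted. Each $\tilde\phi_t$ may depend on the whole history, and it is a genuine conditional density, whereas [1, 5] normalize it only on average. We also use the larger set $\bar{\mathcal B}$ defined by $\mathbb E\mathcal D_t\le c_t$. Lemma 1 shows that the two sets lead to the same solution.

For $s,L\ge0$ the minimax error with lag $L$ is

$$J_{s,L}(\mathbf c)=\inf_g\ \sup_{\mathcal B}\ \mathbb E\,|x_s-g(Y_{s+L-1})|^2, \tag{3}$$

where $g$ ranges over all measurable functions. It decreases, as $L$ grows, to a limit $J_{s,\infty}(\mathbf c)$. The *critical lag* is

$$L^\star(s,V_0,\mathbf c)=\min\{L:\ J_{s,L}=J_{s,\infty}\},$$

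and $L^\star=\infty$ if there is no such $L$.

**Problem 1.** Characterize the models for which one finite lag is optimal for all $s$ and $V_0$, and determine that lag.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\rho(\cdot)$ for the spectral radius, and $\|\xi\|_2^2=\mathbb E|\xi|^2$. The letter $K$ denotes positive constants that depend only on $(A,B,C,D)$ and may change from line to line. We set $\alpha_t=\sqrt{2c_t}$ and $\alpha=\sqrt{2c}$. Bessel's inequality will be used in the form

$$\|\mathbb E\,\xi\xi'^\top\|_F\le\|\xi\|_2\,\|\mathbb E\,\xi'\xi'^\top\|^{1/2}. \tag{4}$$

## 3. Robust smoothing

Fix $s$ and $L$, and put $T=s+L-1$. A model specified up to a finite time is continued by nominal transitions.

Consider a centered Gaussian model in $\bar{\mathcal B}$. Write $v_t=\mu_t+\epsilon_t$, where $\mu_t=\mathbb E[v_t|\mathcal F_t]$ and $\epsilon_t\sim\mathcal N(0,\Theta_t)$ is independent of $\mathcal F_t$. Then

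$$2\,\mathbb E\mathcal D_t=\|\mu_t\|_2^2+\operatorname{tr}\Theta_t-\ln\det\Theta_t-(n+m).$$

Since $\theta-1-\ln\theta\ge(\sqrt\theta-1)^2$, we obtain

$$\|\mu_t\|_2\le\alpha_t,\qquad\|\Theta_t^{1/2}-I\|\le\alpha_t. \tag{5}$$

Let $e=x_s-\mathbb E[x_s|Y_T]$. Its covariance $\Sigma$ is positive definite, because states and observations have a joint density. The normalized error $z=\Sigma^{-1/2}e$ is standard Gaussian and independent of $Y_T$. Define

$$Z_t=\mathbb E[z|\mathcal F_t],\qquad\Pi_t=\mathbb EZ_tZ_t^\top,\qquad\Delta_t=\mathbb Ex_tz^\top,\qquad M_t=\mathbb Ev_tz^\top .$$

The matrices $\Pi_t$ increase to $\Pi_{T+1}=I$, and $\Delta_s=\Sigma^{1/2}$. For $t\le T$,

$$\Delta_{t+1}=A\Delta_t+BM_t,\qquad0=C\Delta_t+DM_t. \tag{6}$$

For $n\times n$ matrices define the *step cost*

$$w(\Delta,\Delta')=\Big(\|Q^{-1/2}(\Delta'-A\Delta)\|_F^2+\|R^{-1/2}C\Delta\|_F^2\Big)^{1/2}.$$

Since $\Gamma\Gamma^\top=\operatorname{diag}(Q,R)$, equation (6) gives $w(\Delta_tX,\Delta_{t+1}X)=\|M_tX\|_F$ for every $n\times n$ matrix $X$.

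**Lemma 1.** *Problem (3) has a linear minimax estimator, unique almost everywhere. The value and the estimator are unchanged if $\mathcal B$ is replaced by $\bar{\mathcal B}$. There is a centered Gaussian model in $\bar{\mathcal B}$ with $\operatorname{tr}\Sigma=J_{s,L}$, and under any such model the minimax estimator is $\mathbb E[x_s|Y_T]$.*

We call these Gaussian models *least favorable for lag $L$*.

*Proof.* Under a model in $\bar{\mathcal B}$, the vector $(x_0,v_0,\dots,v_T)$ has a density and finite divergence from a Gaussian law. Hence it has a finite second moment matrix $W>0$. Let $W_t$ be the diagonal block of $v_t$, and let $\Xi_t(W)$ be its Schur complement with respect to the preceding variables. We have $\mathbb E\operatorname{Cov}(v_t|\mathcal F_t)\le\Xi_t(W)$. The maximum entropy property of Gaussian laws and Jensen's inequality give

$$\mathbb E\mathcal D_t\ge\gamma_t(W):=\tfrac12\big[\operatorname{tr}W_t-\ln\det\Xi_t(W)-(n+m)\big],$$

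with equality for centered Gaussian models.

Let $\mathcal W$ be the set of $W>0$ with initial block $V_0$ and $\gamma_t(W)\le c_t$ for $t\le T$. It is convex, because Schur complements are matrix concave. It is compact, because the constraints bound each $W_t$ from above and $\det W=\det V_0\prod_t\det\Xi_t$ from below.

The error of a linear estimator has mean square $\operatorname{tr}(\mathsf TW\mathsf T^\top)$, with $\mathsf T$ affine in the gains. Its minimum over the gains is a smooth function of $W>0$, whose gradient is $\mathsf T^\top\mathsf T$ at the unique minimizer. Let $W^\circ$ maximize this function on $\mathcal W$, with minimizer $g^\circ$ and value $J^\circ$. By the first order condition, the mean square error of $g^\circ$ is at most $J^\circ$ throughout $\bar{\mathcal B}$. Under $\mathcal N(0,W^\circ)$, $g^\circ$ is the conditional mean and $\operatorname{tr}\Sigma=J^\circ$.

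It remains to find an equally unfavorable model in $\mathcal B$. On the probability space of $\mathcal N(0,W^\circ)$, drive (2) by

$$v_t'=\mathbb E[\mu_t|Z_t]+\epsilon_t .$$

Both $\mu_t$ and $\mathbb E[\mu_t|Z_t]$ have covariance $\mathbb E\mu_tZ_t^\top$ with $z$, so $\mathbb Ev_t'z^\top=M_t$. Hence $z$ is independent of the new observations $Y_T'$, and $\mathbb Ex_s'z^\top=\Sigma^{1/2}$. By (4), every estimator of $x'_s$ has mean square error at least $J^\circ$.

For $j<t$ we have $\mathbb Ey_j'Z_t^\top=\mathbb Ey_j'z^\top=0$, so $Z_t$ is independent of $Y'_{t-1}$. Convexity of the divergence now gives

$$2\,\mathbb E[\mathcal D_t'|Y_{t-1}']\le\|\mathbb E[\mu_t|Z_t]\|_2^2+\operatorname{tr}\Theta_t-\ln\det\Theta_t-(n+m)\le2c_t .$$

Thus the new model lies in $\mathcal B$, and $J_{s,L}=J^\circ$. Finally, a minimax estimator must be the conditional mean under any admissible model with Bayes error $J^\circ$. This proves the remaining claims. ∎

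**Lemma 2.** *For a centered Gaussian model in $\bar{\mathcal B}$, every $t\le T$ and every $n\times n$ matrix $X$,*

$$\|M_tX\|_F\le\alpha_t\|\Pi_t^{1/2}X\|+(1+\alpha_t)\,\|(\Pi_{t+1}-\Pi_t)^{1/2}X\|_F. \tag{7}$$

*In particular, $\|M_t\|_F\le\alpha_t$ if $\Pi_t=I$.*

*Proof.* We have $M_t=\mathbb E\mu_tZ_t^\top+\mathbb E\epsilon_t(Z_{t+1}-Z_t)^\top$. Apply (4) to the first term with $\xi=\mu_t$ and to the transpose of the second with $\xi'=\epsilon_t$. Then use (5). ∎

Nature thus has two resources for keeping $z$ out of the data. The tolerance is renewed at each step. The part of $z$ that has not yet been drawn, whose covariance is $I-\Pi_t$, can be spent only once.

## 4. Least-Favorable Model

To show that later observations are useless, we cut a least favorable model at a suitable time and continue it so that the error stays hidden. A *path* is a sequence of $n\times n$ matrices. Put $\Lambda=A^\top Q^{-1}A+C^\top R^{-1}C$.

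**Lemma 3.** *Consider a least favorable model for lag $L$ and tolerances $\mathbf c$. Let $s\le\tau\le s+L$, $L'>L$, and $c_t'\ge c_t$ for $t<\tau$. Suppose that, for some $\Pi'>0$,*

$$\Pi_\tau\le\Pi'\le I,\qquad\Delta_\tau=\Delta_\tau'\Pi'^{1/2}+\Delta'',\qquad\Delta''^\top\Lambda\Delta''\le I-\Pi' .$$

*Suppose also that $\Delta'_\tau$ starts a path with $w(\Delta_t',\Delta_{t+1}')\le\sqrt{2c_t'}$ for $\tau\le t<s+L'$. Then $J_{s,L'}(\mathbf c')\ge J_{s,L}(\mathbf c)$.*

*Proof.* Define

$$U_t=\Gamma^{-1}\begin{bmatrix}\Delta'_{t+1}-A\Delta_t'\\-C\Delta_t'\end{bmatrix},\qquad\Upsilon=-\Gamma^{-1}\begin{bmatrix}A\\C\end{bmatrix}\Delta''.$$

Then $\|U_t\|_F^2\le2c_t'$ and $\Upsilon^\top\Upsilon=\Delta''^\top\Lambda\Delta''$. Take centered Gaussian vectors $\zeta$, $\zeta'$ and $\epsilon_t'$, independent of each other and of $\mathcal F_\tau$, with covariances $\Pi'-\Pi_\tau$, $I-\Pi'-\Upsilon^\top\Upsilon$ and $I$. Keep $x_0,v_0,\dots,v_{\tau-1}$, and set

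$$Z'=Z_\tau+\zeta,\qquad v_t'=U_t\Pi'^{-1/2}Z'+\epsilon_t'\quad(\tau\le t<s+L'),\qquad z'=Z'+\Upsilon^\top\epsilon_\tau'+\zeta'.$$

Given $Z'$ and the past, $v_t'$ is a shifted standard Gaussian vector. By convexity, $\mathbb E\mathcal D_t'\le\|U_t\|_F^2/2\le c_t'$.

The vector $z'$ is standard Gaussian, and it has the same covariance as $z$ with every $\mathcal F_\tau$-measurable variable. Moreover,

$$\mathbb Ev_t'z'^\top=U_t\Pi'^{1/2}+\Upsilon\,\mathbf 1_{t=\tau}.$$

By (2), $\mathbb Ex_t'z'^\top=\Delta_t'\Pi'^{1/2}$ for $\tau<t\le s+L'$, and $\mathbb Ey_t'z'^\top=0$ for all $t<s+L'$. So $z'$ is independent of these observations, while $\mathbb Ex_sz'^\top=\Sigma^{1/2}$. By (4), every estimator with lag $L'$ has mean square error at least $\operatorname{tr}\Sigma$. Lemma 1 concludes the proof. ∎

**Proposition 1.** *Let $L<L'$. Then $J_{s,L}=J_{s,L'}$ if and only if, for some least favorable model for lag $L$, the matrix $\Delta_{s+L}$ starts a path with step costs at most $\alpha_t$ for $s+L\le t<s+L'$.*

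*Proof.* Sufficiency is Lemma 3 with $\tau=s+L$, $\Pi'=I$ and $\Delta''=0$. Conversely, if the values agree, the two minimax estimators coincide by uniqueness. A least favorable model for lag $L'$ is then least favorable for lag $L$, with the same $z$. Hence $\Pi_{s+L}=I$, and Lemma 2 shows that $(\Delta_t)$ is the required path. ∎

This leads to the minimum-peak problem

$$\nu(\Delta)=\inf\Big\{\sup_{t\ge0}w(\Delta_t,\Delta_{t+1}):\ \Delta_0=\Delta\Big\}. \tag{8}$$

By observability there is $K_0$ such that every path satisfies

$$\|\Delta_0\|_F\le K_0\max_{0\le t<n}w(\Delta_t,\Delta_{t+1}). \tag{9}$$

Also $\nu(\Delta)\le w(\Delta,0)$. Hence $\nu$ is a norm, and a diagonal argument shows that the infimum is attained.

**Definition.** The model has the *extinction property* if, for every $\Delta$, the infimum in (8) is attained by a path that is eventually zero. A path is *critical* if $w(\Delta_t,\Delta_{t+1})\le1$ and $\nu(\Delta_t)=1$ for all $t\ge0$.

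We shall use inequalities of the following form, with $k\ge n$:

$$\min_{0\le t\le k-n}\nu(\Delta_t)\le\kappa\max_{0\le t<k}w(\Delta_t,\Delta_{t+1})\quad\text{for every path.} \tag{10}$$

**Lemma 4.**

*(i) If $\nu(\Delta)=1$, there is exactly one $\Delta'$ with $w(\Delta,\Delta')\le1$ and $\nu(\Delta')\le1$. It satisfies $w(\Delta,\Delta')=1$, and it is the projection of $A\Delta$ onto $\{\nu\le1\}$ in the norm $|\cdot|_Q=\|Q^{-1/2}\cdot\|_F$.*

*(ii) For every $\kappa>1$, (10) holds for some $k$.*

*(iii) The following are equivalent: the extinction property holds; there is no critical path; (10) holds for some $k$ and some $\kappa<1$.*

*Proof.* (i) The projection $\Delta^p$ is the unique minimizer of $w(\Delta,\cdot)$ on $\{\nu\le1\}$. Suppose $w(\Delta,\Delta^p)<1$. Then $\Delta'=(1-\eta)\Delta^p$, with $\eta>0$ small, gives $\nu(\Delta)\le\max\{w(\Delta,\Delta'),\nu(\Delta')\}<1$, which is false. So the minimum is at least one. An optimal path in (8) shows that it equals one.

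(ii) Otherwise, for every $k$ there is a path of $k$ steps with costs at most one and $\nu(\Delta_0)>\kappa$. By (9), a subsequence converges pointwise to an infinite path with costs at most one and $\nu(\Delta_0)\ge\kappa$. This contradicts (8).

(iii) By (i), a critical path is the only optimal path from its initial point. So the extinction property excludes critical paths.

Suppose that (10) fails for all $k$ and all $\kappa<1$. For every $k$ there is then a path of $k$ steps with costs at most one and $\nu(\Delta_t)>1-1/k$ for $t\le k-n$. A pointwise limit of these paths is critical.

Finally, let (10) hold with $\kappa<1$, and let $\nu(\Delta)=1$. Follow an optimal path until $\nu\le\kappa$, then an optimal path from that point until $\nu\le\kappa^2$, and so on. After finitely many rounds $w(\Delta_t,0)\le1$, and we jump to zero. ∎

The next lemma is the central step. The difficulty is that $I-\Pi_t$ may be large in some directions and almost exhausted in others. We cancel the first group of directions in a single step and treat the second by (10).

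**Lemma 5.** *Let (10) hold and let $\kappa'>\kappa$. There is $K_1$, depending only on $(A,B,C,D)$ and $k,\kappa,\kappa'$, with the following property. Let $c_t\le c$ for all $t$, and put $a=\alpha/(1+\alpha)$. Suppose that a least favorable model for lag $L$ and a time $\tau_0\in[s,s+L]$ satisfy*

$$s+L-\tau_0\ge K_1\Big(1+\ln\big(1+a^{-2}\operatorname{tr}(I-\Pi_{\tau_0})\big)\Big). \tag{11}$$

*Then $J_{s,L}(\mathbf c)\le J_{s,\infty}(\mathbf c')$ whenever $c_t'\ge c_t$ for all $t$ and $c_t'\ge\kappa'^2c$ for $t\ge\tau_0$.*

*Proof.* Choose $\beta\ge4$ large and then $\eta>0$ small, so that

$$\|\Lambda\|K_0^2\big(\beta^{-1/2}+\sqrt2\,\eta\big)^2\le\tfrac18,\qquad\kappa\big(1+\eta\sqrt{2+2\beta}\big)\le\kappa'. \tag{12}$$

Let $r_t=a^{-2}(I-\Pi_t)$. The quantity $\ln\det(I+r_t)$ is nonnegative and nonincreasing, and at time $\tau_0$ it is at most $n\ln(1+\operatorname{tr}r_{\tau_0})$. If $K_1$ is large, (11) provides a block $[t_0,t_1]\subset[\tau_0,s+L]$ with $t_1=t_0+k$ on which it drops by at most $\ln(1+\eta^2)$. Write $r=r_{t_1}$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\ge0$,

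$$\operatorname{tr}\big[(I+r)^{-1}(r_{t_0}-r)\big]\le\eta^2 .$$

For $t_0\le t<t_1$ we have $\Pi_{t+1}-\Pi_t\le a^2(r_{t_0}-r)$. Thus (7) becomes

$$\|M_tX\|_F\le\alpha\Big(\|\Pi_{t_1}^{1/2}X\|+\eta\,\|(I+r)^{1/2}X\|\Big). \tag{13}$$

Put $\Pi'=(I+\Pi_{t_1})/2$, so that $\Pi'\ge I/2$ and $I-\Pi'=a^2r/2$. Let $S$ be the spectral projector of $r$ associated with $[0,\beta]$. The matrices $r$, $\Pi_{t_1}$, $\Pi'$ and $S$ commute.

First take $X_1=S\Pi'^{-1/2}$. By (13), the path $\Delta_tX_1$ has step costs at most $\alpha(1+\eta\sqrt{2+2\beta})$ on the block. By (10) and (12), there is $\tau\in[t_0,t_1-n]$ with

$$\nu(\Delta_\tau X_1)\le\kappa'\alpha. \tag{14}$$

Next let $\Delta''=\Delta_\tau(I-S)$. If $\alpha>1$, then $r\le4I$ and $\Delta''=0$. If $\alpha\le1$, take $X_2=(I-S)r^{-1/2}$, with the inverse taken on the range of $I-S$. By (9) and (13),

$$\|\Delta_\tau X_2\|_F\le K_0\,\alpha\big(\beta^{-1/2}+\sqrt2\,\eta\big).$$

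Since $\Delta''=\Delta_\tau X_2r^{1/2}$ and $a\ge\alpha/2$, (12) gives

$$\Delta''^\top\Lambda\Delta''\le\alpha^2r/8\le I-\Pi'.$$

In both cases $\Delta_\tau=(\Delta_\tau X_1)\Pi'^{1/2}+\Delta''$ and $\Pi_\tau\le\Pi'\le I$. By (14), Lemma 3 applies for every $L'>L$. ∎

## 5. Critical lag

Lemma 5 with $\tau_0=s$ already yields lags of order $\ln(1/c)$. To find the lag up to a constant, we compare the least favorable model with the nominal Kalman predictor. Let $P>0$ be the steady-state prediction error covariance, and put

$$G=APC^\top(CPC^\top+R)^{-1},\qquad F=A-GC .$$

Then $\rho(F)<1$, see [3], and the Riccati equation gives

$$(B-GD)B^\top=P-FPA^\top,\qquad(B-GD)D^\top=-FPC^\top. \tag{15}$$

For a centered Gaussian model in $\bar{\mathcal B}$, write $z=\Sigma^{-1/2}x_s-\sum_{t\le T}u_t^\top y_t$. Let $h_t^\top$ be the coefficient of $v_t$ when $z$ is expanded in $x_0,v_0,\dots,v_T$. For $t\ge s$ define

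$$p_{T+1}=0,\qquad p_t=A^\top p_{t+1}+C^\top u_t,\qquad q_t=\Delta_t+Pp_t .$$

**Lemma 6.** *Let $c_t\le c$, $L\ge n$ and $\alpha\sqrt{L+1}\le1/4$. For $s\le\tau\le T$ and $b=s+L-\tau$,*

$$\|q_\tau-F^{\tau-s}q_s\|_F\le K\alpha\sqrt b, \tag{16}$$

$$\operatorname{tr}(I-\Pi_\tau)\le K\big(\|F^{\tau-s}\|+\alpha b\big)^2. \tag{17}$$

*If moreover $s\ge1$ and $\alpha L\le1/K$, then $q_s$ is invertible and $\|q_s^{-1}\|\le K$.*

*Proof.* For $t,\tau\ge s$, backward induction gives

$$h_t=-(B^\top p_{t+1}+D^\top u_t),\qquad\sum_{t=\tau}^Tu_t^\top y_t=p_\tau^\top x_\tau-\sum_{t=\tau}^Th_t^\top v_t .$$

Since $\Gamma$ is invertible, the first identity implies $\|p_t\|_F\le K\|h_t\|_F$. Taking the covariance of the second with $z$ gives

$$p_\tau^\top\Delta_\tau=\sum_{t=\tau}^Th_t^\top M_t. \tag{18}$$

Let $H_t^2=\sum_{j=t}^T\|h_j\|_F^2$ for $\max(s-1,0)\le t\le T$. The vector $z-Z_t$ is the sum of $\sum_{j\ge t}h_j^\top\epsilon_j$ and of the part of $\sum_{j\ge t}h_j^\top\mu_j$ orthogonal to $\mathcal F_t$. By (5), the first has norm between $(1-\alpha)H_t$ and $(1+\alpha)H_t$. The second has norm at most $\alpha\sqrt{L+1}\,H_t$. Hence

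$$\tfrac12H_t\le\big(\operatorname{tr}(I-\Pi_t)\big)^{1/2}\le\tfrac32H_t,\qquad H_t\le2\sqrt n. \tag{19}$$

Next put $d_t=M_t-h_t$. We have

$$d_t=\mathbb E\mu_tz^\top+(\Theta_t-I)h_t+\mathbb E\,\epsilon_t\Big(\sum_{j>t}h_j^\top\mu_j\Big)^\top .$$

By (4), (5) and (19),

$$\|d_t\|_F\le K\alpha\sqrt{T+1-t}\qquad(s\le t\le T). \tag{20}$$

Equation (6) gives $\Delta_{t+1}=F\Delta_t+(B-GD)(h_t+d_t)$, and (15) gives $(B-GD)h_t=FPp_t-Pp_{t+1}$. Therefore

$$q_{t+1}=Fq_t+(B-GD)d_t .$$

Since $\sum_{i\ge0}\|F^i\|\sqrt{b+1+i}\le K\sqrt b$, this proves (16).

Take the trace in (18), substitute $\Delta_\tau=q_\tau-Pp_\tau$, and use (20):

$$H_\tau^2=\operatorname{tr}(p_\tau^\top q_\tau)-\operatorname{tr}(p_\tau^\top Pp_\tau)-\sum_{t\ge\tau}\operatorname{tr}(h_t^\top d_t)\le KH_\tau\big(\|q_\tau\|_F+\alpha b\big).$$

By (7) and (9) we have $\|\Delta_s\|_F\le K$, and by (19) we have $\|p_s\|_F\le K$. So $\|q_s\|_F\le K$, and (17) follows from (16) and (19).

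Finally, let $s\ge1$. The coefficient of $v_{s-1}$ is

$$h_{s-1}=B^\top(\Sigma^{-1/2}-p_s)-D^\top u_{s-1}.$$

Hence $\Delta_s^{-1}=\Sigma^{-1/2}=p_s+Q^{-1}Bh_{s-1}$, which has norm at most $K$ by (19). For a unit vector $\omega$, (18) and (20) give

$$\omega^\top\Delta_s^\top P^{-1}q_s\omega=|P^{-1/2}\Delta_s\omega|^2+\sum_{t\ge s}\big(|h_t\omega|^2+(h_t\omega)^\top d_t\omega\big)\ge\frac1K-K\alpha^2L^2 .$$

Since $\|\Delta_s\|\le K$, this bounds $|q_s\omega|$ from below when $\alpha L$ is small. ∎

The first theorem holds for every observable model.

**Theorem 1.** *Let $c>0$, $V_0>0$, and $c_t\le c$ for all $t$.*

*(i) For every $s\ge1$, $\ L^\star(s,V_0,\mathbf c)\ge\ell(c)-K$.*

*(ii) Let (10) hold and $\kappa'>\kappa$. There is an integer $b$, independent of $s$, $V_0$, $c$ and the tolerances, such that*

$$J_{s,\ell(c)+b}(\mathbf c)\le J_{s,\infty}(\mathbf c')$$

*whenever $c_t'\ge c_t$ for all $t$ and $c_t'\ge\kappa'^2c$ for $t\ge s+\ell(c)$.*

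*Proof.* Since $\rho(F)<1$, the function $\ell$ is finite and nonincreasing, and $\ell(c)=O(\ln(1/c))$ as $c\to0$.

(i) By enlarging $K$ we may assume that $c$ is small. We may also assume $L:=L^\star\le\ell(c)$. Take a least favorable model for lag $L+n$. All hypotheses of Lemma 6 hold for this lag.

Put $\tau=s+L$. By Lemma 1, the conditional mean is the minimax estimator with lag $L$. So $u_t=0$ for $t\ge\tau$, which gives $p_\tau=0$ and $\Pi_\tau=I$. By Lemma 2 and (9),

$$\|q_\tau\|_F=\|\Delta_\tau\|_F\le K_0\alpha .$$

Now (16) with $b=n$ and the bound on $q_s^{-1}$ give $\|F^L\|\le K\sqrt c$. If $j$ satisfies $K\|F^j\|\le1$, then $\ell(c)\le L+j$.

(ii) Let $b\ge n$, $L=\ell(c)+b$ and $\tau_0=s+\ell(c)$. We claim that a least favorable model for lag $L$ satisfies

$$a^{-2}\operatorname{tr}(I-\Pi_{\tau_0})\le Kb^2. \tag{21}$$

If $\alpha\sqrt{L+1}\le1/4$, this follows from (1) and (17). Otherwise $\alpha^{-2}<16(\ell(c)+b+1)$. Since $\ell(c)\le K+\alpha^{-2}/32$ for all $c$, we get $\alpha^{-2}\le Kb$. Then (21) follows from $\operatorname{tr}(I-\Pi_{\tau_0})\le n$.

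Choose $b\ge n$ with $b\ge K_1(1+\ln(1+Kb^2))$ and apply Lemma 5. ∎

By Lemma 4(ii), every $\kappa'>1$ is allowed in part (ii). Thus, for every observable model, an arbitrarily small relative increase of the late tolerances outweighs all the observations beyond lag $\ell(c)+O(1)$. The main theorem says when no increase is needed.

**Theorem 2.** *The following are equivalent.*

*(a) The model has the extinction property.*

*(b) There are $\varepsilon\in(0,1)$ and $K$ such that*

$$L^\star(s,V_0,\mathbf c)\le\ell(c)+K$$

*for all $c>0$, all tolerances with $(1-\varepsilon)c\le c_t\le c$, all $V_0>0$ and all $s\ge0$.*

*(c) For some $c>0$ and $\varepsilon\in(0,1)$, the lag $L^\star(0,V_0,\mathbf c)$ is bounded over all $V_0>0$ and all tolerances with $(1-\varepsilon)c\le c_t\le c$.*

*Proof.* Under (a), Lemma 4(iii) allows $\kappa<\kappa'<1$. Theorem 1(ii) with $\varepsilon=1-\kappa'^2$ and $\mathbf c'=\mathbf c$ gives (b). Clearly (b) implies (c).

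For the last implication, let $\mathcal S_L$ be the set of matrices that start a path with step costs at most $\alpha_t$ for $0\le t<L$. For $L\ge n$ it is a compact convex neighborhood of zero, and a diagonal argument gives $\mathcal S_\infty=\bigcap_L\mathcal S_L$. We claim that, for $L\ge n$,

$$\mathcal S_L\ne\mathcal S_\infty\quad\Longrightarrow\quad L^\star(0,V_0,\mathbf c)>L\ \text{ for some }V_0>0. \tag{22}$$

Indeed, $\mathcal S_L$ is the closure of its interior and $\mathcal S_\infty$ is closed. So $\mathcal S_L\setminus\mathcal S_\infty$ contains an invertible matrix $\Delta$. Put $V_0=\Delta\Delta^\top$. Step costs are invariant under right multiplication by an orthogonal matrix, so $V_0^{1/2}\in\mathcal S_L\setminus\mathcal S_{L'}$ for some $L'$. For $s=0$ and lag zero we have $\Delta_0=V_0^{1/2}$. Proposition 1 gives $J_{0,L}=J_{0,0}>J_{0,L'}$, which proves (22).

Now suppose that (a) fails, and let $(\Delta_t)$ be a critical path. Given $c$, $\varepsilon$ and $L\ge n$, take $c_L=(1-\varepsilon)c$ and $c_t=c$ for $t\ne L$. Then $\alpha\Delta_0\in\mathcal S_L$. By Lemma 4(i), the only infinite path from $\alpha\Delta_0$ with costs at most $\alpha$ is $(\alpha\Delta_t)$, and its step at time $L$ costs $\alpha>\alpha_L$. So $\alpha\Delta_0\notin\mathcal S_\infty$. Since $L$ is arbitrary, (22) contradicts (c). ∎

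**Corollary 1.** *Assume the extinction property and $c_t\equiv c$. For all $c>0$, $V_0>0$ and $s\ge1$,*

$$|L^\star-\ell(c)|\le K .$$

*For every $N\ge s+L^\star-1$, the unique minimax estimator of $x_s$ given $Y_N$ is a linear function of $Y_{s+L^\star-1}$ that does not depend on $N$. If $\rho(F)>0$, then, uniformly in $s\ge1$ and $V_0$,*

$$L^\star=\frac{\tfrac12\ln(1/c)+(j_F-1)\ln\ln(1/c)}{\ln(1/\rho(F))}+O(1)\qquad(c\to0),$$

*where $j_F$ is the largest size of a Jordan block of $F$ with an eigenvalue of modulus $\rho(F)$.*

*Proof.* Combine Theorems 1 and 2 with the uniqueness in Lemma 1. For the last formula, note that $\|F^j\|$ lies between two positive multiples of $j^{\,j_F-1}\rho(F)^j$ for $j\ge1$. ∎

## 6. Classes of models and examples

We begin with conditions for extinction that can be checked directly.

**Proposition 2.** *Let $\rho(A)<1$. Each of the following implies the extinction property:*

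*(i) $AQA^\top\le Q$;*

*(ii) $\sum_{j\ge0}\|R^{-1/2}CA^jQ^{1/2}\|<1$.*

*Proof.* Suppose that $(\Delta_t)$ is a critical path.

(i) By Lemma 4(i), $\Delta_{t+1}$ is the projection of $A\Delta_t$ onto a convex set containing zero. Hence

$$|\Delta_{t+1}|_Q^2+|\Delta_{t+1}-A\Delta_t|_Q^2\le|A\Delta_t|_Q^2\le|\Delta_t|_Q^2 .$$

So $\Delta_{t+1}-A\Delta_t\to0$, and stability gives $\Delta_t\to0$. This contradicts $\nu(\Delta_t)=1$.

(ii) The path $(A^j\Delta_t)_{j\ge0}$ shows that $\nu(\Delta_t)\le\sup_j\|R^{-1/2}CA^j\Delta_t\|_F$. Since $|\Delta_{i+1}-A\Delta_i|_Q\le1$ for all $i$, the upper limit of the right side as $t\to\infty$ is at most the sum in (ii). This again contradicts $\nu(\Delta_t)=1$. ∎

Condition (ii) covers every stable model with sufficiently noisy measurements. Condition (i) does not involve the sensor, and it covers every time-reversible stationary state process. Indeed, in coordinates where the stationary covariance is $I$, reversibility means $A=A^\top$. Then $Q=I-A^2$ and $AQA^\top=A^2Q\le Q$.

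Obstructions come from a discounted regulator. For $\sigma\in(0,1]$, consider minimizing $\sum_t\sigma^tw(\Delta_t,\Delta_{t+1})^2$ with $\Delta_0$ given. By standard linear quadratic theory [14], the unique solution is $\Delta_t=F_\sigma^t\Delta_0$, where

$$F_\sigma=(I+\sigma Q\Omega_\sigma)^{-1}A,\qquad\Omega_\sigma=C^\top R^{-1}C+A^\top\big(Q+(\sigma\Omega_\sigma)^{-1}\big)^{-1}A .$$

Here $\Omega_\sigma>0$ depends continuously on $\sigma$, and $\rho(F_1)<1$.

**Proposition 3.**

*(i) Suppose that $\rho(F_\sigma)\ge1$ for some $\sigma\in(0,1)$, which is the case if $\rho(A)>1$. Then the extinction property fails, and $\sup_{V_0}L^\star(0,V_0,\mathbf c)=\infty$ even for constant tolerances.*

*(ii) The extinction property also fails if $\rho(A)=1$.*

*Proof.* (i) Since $\Omega_\sigma\le\Lambda$, we have $F_\sigma\to A$ as $\sigma\to0$. This justifies the remark on $\rho(A)>1$.

By continuity we may choose $\sigma$ so that $F_\sigma$ has an eigenvalue of modulus one. Form $\Delta_0$ from a real eigenvector, or from the real and imaginary parts of a complex one, padded with zero columns. Then $\Delta_t=F_\sigma^t\Delta_0=\Delta_0O^t$ with $O$ orthogonal. The step cost is therefore constant. It is positive by (9), and we scale it to one. A path from $\Delta_t$ with a smaller peak would have a smaller discounted cost, so $(\Delta_t)$ is critical.

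Moreover, $\Delta_{t+1}-A\Delta_t=-\sigma Q\Omega_\sigma\Delta_{t+1}\ne0$. Given $L\ge n$, replace $\Delta_L$ by $A\Delta_{L-1}$, which makes the last of the first $L$ steps cost less than one. Then move $\Delta_{L-1}$ slightly toward $A\Delta_{L-2}$, so that the last two steps cost less than one, and continue down to $\Delta_1$. For $c_t\equiv c$ and small $\eta>0$ we obtain $(1+\eta)\alpha\Delta_0\in\mathcal S_L\setminus\mathcal S_\infty$, and (22) applies.

(ii) The same construction with $A$ gives $\Delta_t=A^t\Delta_0=\Delta_0O^t$, with step cost $\|R^{-1/2}C\Delta_t\|_F=1$. Since $\nu(\Delta)\ge\|R^{-1/2}C\Delta\|_F$, this path is critical. ∎

For some models the critical lag is infinite for every prior.

**Proposition 4.** *Let $c_t\equiv c$ and $A^\top C^\top R^{-1}CA\ge C^\top R^{-1}C$. Put $\chi=\|R^{-1/2}CQ^{1/2}\|_F$. If $s\ge1$ and $\alpha<\chi/(1+\chi)$, then $J_{s,L}$ is strictly decreasing in $L$.*

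*Proof.* By (5), a least favorable model for lag zero satisfies

$$\Sigma\ge\operatorname{Cov}(B\epsilon_{s-1}\,|\,D\epsilon_{s-1})\ge(1-\alpha)^2Q .$$

Any step from $\Delta_s=\Sigma^{1/2}$ thus costs at least $(1-\alpha)\chi>\alpha$. Proposition 1 gives $J_{s,1}<J_{s,0}$.

Suppose now that $J_{s,L+1}=J_{s,L}<J_{s,L-1}$ for some $L\ge1$. Put $T=s+L-1$ and take a least favorable model for lag $L+1$. Its estimator uses $y_T$ but not $y_{T+1}$. Hence $h_T=-D^\top u_T\ne0$ and, by Lemma 2, $\|M_{T+1}\|_F\le\alpha$.

With the estimator and the earlier transitions fixed, $\tilde\phi_T$ maximizes $\mathbb E|e|^2$ subject to $\mathbb E\mathcal D_T\le c$. This convex problem is strictly feasible, and it is unbounded without the constraint. By Lagrange duality and the Gibbs variational principle, the constraint is active and $\tilde\phi_T\propto\exp(|e|^2/2\lambda)\,\phi$ for some $\lambda>0$. Integration by parts in $v_T$ gives

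$$M_T=h_T(I+\Sigma/\lambda).$$

The Gaussian logarithmic Sobolev inequality [15] states that $2\int f\ln(f/\phi)\le\int f\,|\nabla\ln(f/\phi)|^2$ for a smooth density $f$. It yields

$$\alpha^2\le\|h_T\Sigma/\lambda\|_F^2<\|M_T\|_F^2 .$$

Since $BM_T=0$, we have $\Delta_{T+1}=A\Delta_T$ and $\|M_T\|_F=\|R^{-1/2}C\Delta_T\|_F$. Therefore

$$\|M_{T+1}\|_F\ge\|R^{-1/2}CA\Delta_T\|_F\ge\|M_T\|_F>\alpha,$$

a contradiction. ∎

**Scalar models.** Let $n=m=1$, $s\ge1$ and $c_t\equiv c$. If $|A|<1$, then $L^\star=\ell(c)+O(1)$ for every $c$. If $|A|\ge1$ and $c$ is small, every additional observation strictly lowers the minimax error.

**Target tracking.** The tracking model of [1, Section 6] has $\rho(A)=1$. It lacks the extinction property, while both parts of Theorem 1 apply to it.

**Parameter estimation.** At the true parameter, the model of [1, Section 7] has

$$A=\begin{bmatrix}0.1&1\\0&0.9\end{bmatrix},\quad C=\begin{bmatrix}1&-1\end{bmatrix},\quad Q=\operatorname{diag}(10^{-4},\,0.2025),\quad R=10^{-4}.$$

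Put $\Psi(\xi)=C(\xi I-A)^{-1}$. Then $\Psi(1)=[\,10/9\ \ 10/9\,]$ and $\Psi(2)=[\,10/19\ \ {-90/209}\,]$. The function $R+\Psi(1)Q\Psi(1/\sigma)^\top$ is positive at $\sigma=1$ and negative at $\sigma=1/2$, so it vanishes at some $\sigma$ in between.

For this $\sigma$, the vector $\delta=(A-I)^{-1}Q\Psi(1/\sigma)^\top$ satisfies $C\delta=R$. Hence $\delta\ne0$ and

$$(\sigma^{-1}I-A^\top)\,Q^{-1}(A-I)\,\delta=C^\top R^{-1}C\delta .$$

This is the stationarity condition of the strictly convex discounted problem along the constant path $[\,\delta\ \ 0\,]$. That path is therefore optimal, so $F_\sigma\delta=\delta$ and Proposition 3(i) applies. Thus stability alone does not imply the extinction property.

## 7. Conclusion

Under incremental KL uncertainty, fixed-lag smoothing can be exactly optimal among all uses of the whole record. We have shown that this happens, uniformly in the prior and under small variations of the tolerance, precisely for the models with the extinction property. For these models the critical lag is $\ell(c)$ up to an additive constant, so it can be read from the nominal Kalman filter.

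The results concern the worst-case error at each time, and the minimax estimator comes from the convex program in the proof of Lemma 1. We make no optimality claim for the myopic recursion of [1], nor for errors summed over time. For exactly constant tolerances, extinction is sufficient and Propositions 3 and 4 give obstructions, but we have not proved it necessary. A recursive implementation of the minimax smoother also remains open.
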